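# Minimum-Time Tours of a Dubins Vehicle with a Laser: An Asymptotic Approximation Factor of Two, Tight for Large Turning Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Dubins vehicle that carries a rotating laser of finite range and must capture many static targets in minimum time. For all fixed system parameters and every fixed $\epsilon>0$, we give a polynomial-time algorithm that captures every target within $2+\epsilon$ times the optimal time, plus a constant. We then prove that, unless P = NP, the factor two cannot be improved when the vehicle must return to its base. This lower bound holds for every range and every rotation rate, provided that the turning radius is sufficiently large. Finally, if the computed trajectory may use a beam of any fixed positive width, then the factor drops to $1+\epsilon$ for all parameters.

## I. Introduction

Unmanned aerial vehicles often carry a camera or a laser that can be steered independently of the airframe. Planning for such a system couples a vehicle that cannot turn sharply with a payload that cannot rotate quickly. Bajaj, Jha, Bopardikar, Von Moll and Casbeer [1] modelled this coupling by the *Dubins-Laser* (Dub-L) system, a Dubins vehicle [2] with a rate-limited laser of finite range. They studied the capture of one static target and proposed the problem with many static targets as future work.

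In this work, we address that problem. Since it contains a routing problem, we ask how close to the optimum an efficient algorithm can come. We use the model of [1], but none of its results.

The Dubins traveling salesman problem, in which the vehicle flies through each target, is NP-hard [3]. The approximation guarantees in [3], [4] depend on the separation of the targets, and those in [5] concern random targets. For vehicles with a sensor footprint, the usual approach samples poses and solves a large discrete routing problem [6]–[8]. This does not give a worst-case ratio in polynomial time. Without a curvature bound, there are approximation schemes for points [9], [10], and constant-factor algorithms for overlapping unit disks [11] and lawn mowing [12]. We are not aware of an earlier approximation guarantee for the Dub-L system, or of matching upper and lower bounds for any of these Dubins routing problems.

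We borrow three ideas. Our dynamic program adapts Arora's shifted dissection [9], with gates that resemble Mitchell's bridges [10]. The fact that a short Dubins path lies between an $LRL$ path and an $RLR$ path appears in the work of Ayala and Rubinstein [13]. Here $L$ and $R$ denote left and right arcs of minimum radius. Storing information in very small displacements of a forced path goes back to hardness proofs for planning among obstacles [14], [15]. Our problem has no obstacles, so the targets alone must force the path. The contributions are as follows.

1. **A Factor of Two:** For all fixed parameters, we compute in polynomial time a trajectory that captures every target exactly and takes at most $2+\epsilon$ times the optimal time, plus a constant. No separation of the targets is assumed.
2. **A Matching Lower Bound:** For every range and rotation rate, and every sufficiently large turning radius, a factor $2-\epsilon$ is NP-hard for tours, with any additive constant. If the final location is free, a factor $3/2-\epsilon$ is NP-hard.
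3. **An Approximation Scheme for a Beam of Positive Width:** For every fixed $\delta>0$, we compute in polynomial time a trajectory whose beam passes within $\delta$ of every target. It takes at most $1+\epsilon$ times the optimal time for exact capture, plus a constant.

Section II states the problem. Section III introduces a discrete covering problem, and Section IV shows how to simplify a path while keeping its targets in range. Section V gives the algorithms, Section VI gives the lower bound, and Section VII concludes. Two longer proofs are in the Appendix.

## II. Problem Description

We identify the plane with $\mathbb C$. The state consists of the location $p$, the heading $\theta$ and the laser orientation $\psi$. It evolves according to

$$\dot p=e^{i\theta},\qquad \dot\theta=\frac u\rho,\qquad \dot\psi=\frac u\rho+\omega, \tag{1}$$

with measurable controls $|u|\le1$ and $|\omega|\le\omega_M$. The relative angle $\chi=\psi-\theta$ satisfies $\dot\chi=\omega$. The laser is *abeam* when $\chi=\pm\pi/2$. A *Dubins path* is any curve traced by $p$.

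The *beam* is the closed segment from $p$ to $p+re^{i\psi}$. A target is *captured* if it lies on the beam at some time. It is *$\delta$-captured* if it comes within distance $\delta$ of the beam.

An instance consists of an initial state and a set $X$ of $n\ge1$ targets. In the *tour* variant, the vehicle must end at its initial location. In the *free* variant, it may end anywhere. In either variant, $T^*$ is the infimum of the durations of trajectories that capture all of $X$.

**Assumption II.1.** The parameters $\rho,r,\omega_M$ are fixed positive rationals. Locations and initial direction vectors have rational coordinates, written in binary. The degree of a polynomial running time may depend on the parameters and on the accuracies $\epsilon,\delta$.

**Problem Statement:** Find the infimum of the numbers $\gamma$ for which a polynomial-time algorithm always returns a trajectory that captures $X$ in time at most $\gamma T^*+C$, with $C$ independent of the instance. We call this infimum the *approximation threshold*.

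By rescaling length and time, we take $r=1$ in all lemmas and proofs. Let $c=\lceil\pi/\omega_M+21\rho\rceil$.

**Lemma 1.** Any state with location $p$ can be steered to any state with location $p'$ in time at most $|p-p'|+c$.

*Proof.* Fly full circles while the laser rotates to the required value of $\chi$. This takes time at most $\pi/\omega_M+2\pi\rho$. Then follow a left arc, a line segment and a left arc to the required pose. Their total length is at most $|p-p'|+2\rho+4\pi\rho$. ∎

We repeatedly use the following observation. Suppose that a point of a path nearest to a target is an interior point, at distance at most $1$. Then the target lies on the normal at that point, so it is captured if the laser is abeam on its side.

## III. Covering Walks

In this section, we isolate the combinatorial part of the problem. A *tile* is a half-open unit square centered at a point of $\mathbb Z^2$.

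A *job* is a tuple $(a,b,w,Y)$ with ends $a,b\in\mathbb Z^2$, a cost $w$, and a set $Y\subseteq X$ that it *covers*. A list of jobs is *$W$-regular* if the following hold.

1. Every job satisfies $|a-b|+1\le w\le W$, and $Y$ lies within distance $W$ of $a$.
2. For every tile that contains targets, some job covers all of them.

A *link* is a line segment, and its cost is its length. A *covering walk* from $v_0\in\mathbb Z^2$ to $v_1\in\mathbb Z^2$ is a walk made of links and jobs, whose jobs together cover $X$. A job may be traversed in either direction.

**Theorem III.1.** Fix $W\ge1$ and $\epsilon>0$. Given $v_0$, $v_1$ and a $W$-regular list, a covering walk of cost at most $1+\epsilon$ times the minimum can be computed in polynomial time.

*Proof.* See Appendix A. ∎

## IV. Characterization of Covering Paths

To apply Theorem III.1, we need a short list of jobs that can imitate any trajectory. Rounding the controls does not suffice, because an arbitrarily small error can lose a target. We instead round the path *towards the laser*.

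Suppose that a Dubins path is a graph $y=f(x)$, and let $s(x)$ be the sine of its inclination. Then $s'$ is the signed curvature, so

$$|s'|\le1/\rho,\qquad f'=\phi(s),\quad\text{where }\phi(s)=s/\sqrt{1-s^2}. \tag{2}$$

The next lemma is a local form of the trapping property in [13]. We include a short proof.

**Lemma 2.** Let a Dubins path of length $h\le\rho/10$ start at the origin in the direction of the positive $x$-axis. Write it as a graph $f$ over $[0,a]$. There is an $LRL$ path with the same initial and final poses whose graph $g$ satisfies

$$f\le g\le f+3h^2/\rho.$$

Along this path $|\sin\theta|\le h/\rho$, and its length is at most $h(1+h^2/\rho^2)$.

*Proof.* Let $U(x)=x/\rho$ and $V(x)=s(a)-(a-x)/\rho$. By (2), $V\le s\le U$. For $0\le\kappa\le s(a)+a/\rho$, let $s_\kappa(x)$ be the median of $U(x)$, $V(x)$ and $\kappa-x/\rho$. This function agrees with $s$ at $0$ and $a$, and $|s_\kappa|\le h/\rho$. Its successive slopes are $1/\rho,-1/\rho,1/\rho$, so it describes a possibly degenerate $LRL$ path.

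For the smallest $\kappa$ we have $s_\kappa\le s$, and for the largest we have $s_\kappa\ge s$. Hence we can choose $\kappa$ such that $g(x)=\int_0^x\phi(s_\kappa)$ satisfies $g(a)=f(a)$.

The function $\kappa-x/\rho-s(x)$ is nonincreasing. Where it is nonnegative, $s_\kappa\ge s$, and where it is nonpositive, $s_\kappa\le s$. Thus $g-f$ is first nondecreasing and then nonincreasing. It vanishes at both ends, so it is nonnegative. The remaining bounds follow from $a\le h$ and $|s|,|s_\kappa|\le h/\rho$. ∎

By reflection, there is a corresponding $RLR$ path on the right. Let $\tau=\min(1,\rho)/4$, and let $h$ satisfy

$$(\omega_M+1/\rho)h\le1/10,\qquad 3h^2/\rho\le\tau/4. \tag{3}$$

Consider a trajectory whose duration $T$ is a multiple of $h$, and divide it into steps of duration $h$. Replace each step by its $LRL$ path if $\sin\chi\ge0$ at the start of the step, and by its $RLR$ path otherwise. We call the resulting Dubins path the *envelope*.

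**Lemma 3.** Every point that lies on the beam at a time $t\in[\tau,T-\tau]$ is within distance $1$ of the envelope.

*Proof.* Let $z=p(t)+de^{i\psi(t)}$, where $0\le d\le1$.

**Case 1 ($|\sin\chi(t)|\ge0.7$):** By symmetry, assume $\sin\chi(t)\ge0.7$. By (3), the current step is replaced by its $LRL$ path, and $\sin\psi(t)\ge0.6$ in the frame of Lemma 2. In that frame, the envelope contains a point $p'=p(t)+iv$ with $0\le v\le1$. Therefore

$$|z-p'|^2\le d^2-dv+v^2\le\max(d,v)^2\le1.$$

**Case 2 ($|\cos\chi(t)|\ge0.7$):** Let $\pm$ denote the sign of $\cos\chi(t)$, and put $p'=p(t)\pm\tau e^{i\theta(t)}$. By convexity in $d$, and since $\tau\le1/4$,

$$|z-p'|^2\le d^2-1.4\,d\tau+\tau^2\le(1-\tau/2)^2.$$

The point $p(t\pm\tau)$ is within $\tau^2/(2\rho)\le\tau/8$ of $p'$, and within $\tau/4$ of the envelope. The triangle inequality completes the proof. ∎

Thus, a path with a bounded number of arcs per unit time keeps every captured target in range, however many targets there are.

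## V. Solution for Near-Optimal Trajectories

In this section, $C_0$ and the constants hidden by $O(\cdot)$ are absolute. We may assume $\epsilon\le1$.

### A. Exact capture

**Theorem V.1.** Fix $\rho,r,\omega_M$ and $\epsilon>0$. In either variant, a polynomial-time algorithm returns a trajectory that captures every target and has duration at most

$$(2+\epsilon)T^*+C_0(r+\rho+1/\omega_M).$$

Its path consists of arcs and segments with real algebraic coordinates. After one initial rotation, the laser remains abeam.

*Proof.* The trajectory that we construct ends at the initial location. It therefore suffices to prove the bound with $T^*$ equal to the optimum of the free variant.

**Step 1 (The jobs):** Let $\ell=\lceil(c+6)/\epsilon\rceil$. Choose $h$ satisfying (3) and $(\ell+1)h^2\le\rho^2$, with $1/h$ an integer. For an integer $1\le k\le\ell$, a *$k$-chain* is a Dubins path made of $3k/h$ arcs of radius $\rho$, with angles in $[0,\pi)$, whose unit tangents $e_0,e_1,\dots$ at the ends of the arcs satisfy

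$$|e_j-e_{j-1}|\le2h/\rho,\qquad \rho\sum_j|e_j-e_{j-1}|\le k+1.$$

Since $\arcsin x\le x(1+x^2)$ on $[0,0.1]$, a $k$-chain has length at most $k+2$. By Lemma 2, the envelope of a trajectory of duration $k$ is a $k$-chain.

Given a $k$-chain, let $Y$ be the set of targets within distance $1$ of it. If $Y\neq\emptyset$, form the job $(a,b,k+c+6,Y)$ for all lattice points $a,b$ within distance $1$ of its respective ends. The resulting list is $(\ell+c+6)$-regular. In particular, any chain starting at the center of a tile covers that tile.

**Step 2 (Computing the list):** We use cylindrical algebraic decomposition [16]. Given rational polynomials of bounded degree in a fixed number of variables, it computes in polynomial time all their realizable sign vectors, with a real algebraic sample point for each.

There are linearly many relevant choices of $k$, $a$, $b$ and the turning directions. Fix one. A chain is then determined by its starting point and the vectors $e_j$. The point of its $j$th arc with tangent $e$ is $p_{j-1}\pm i\rho(e_{j-1}-e)$, where $p_{j-1}$ is the start of that arc. Thus the statement "$z$ is within distance $1$ of the chain" is a fixed semialgebraic condition on $z$ and these variables.

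Substitute each target for $z$, and add the polynomials defining the constraints on the chain and its ends. Their sign vectors determine every job, and the sample points supply a chain that realizes it.

**Step 3 (A cheap covering walk exists):** Take a trajectory of duration at most $T^*+1$ that captures $X$ and ends at its last capture. Prolong it by between $1$ and $2$ time units at each end, so that its duration is an integer. Cut it into pieces of duration $\ell$ and at most one shorter piece.

By Lemma 3, applied to the whole trajectory, the envelopes of these pieces define jobs that cover $X$. Pieces that cover no target are replaced by links. Let $v_0$ be the center of the tile of the initial location, and $v_1$ that of the last captured target. We obtain a covering walk of cost at most $(1+\epsilon)T^*+O(c)$.

**Step 4 (The trajectory):** Apply Theorem III.1 for each of the at most $n$ choices of $v_1$, and keep the cheapest walk. Starting from the initial pose, join its chains in order by Lemma 1, reversing chains where necessary. A chain and the connection before it have length at most $k+c+4$ plus the cost of the intervening links. We obtain a Dubins path $\Gamma$ of length at most $(1+\epsilon)^2T^*+O(c)$ that passes within distance $1$ of every target.

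Prolong $\Gamma$ by a unit line segment at each end. Every target now lies on a normal to the path, at distance at most $1$. Set $\chi=\pi/2$, fly the path, turn around, fly it backwards, and return to the initial location. The two traversals sweep the normals on both sides. The total time is at most $2(1+\epsilon)^2T^*+O(c)$. Replacing $\epsilon$ by $\epsilon/6$ proves the theorem. ∎

### B. A beam of positive width

With a positive tolerance, we can imitate the laser's motion as well as the vehicle's, and one traversal suffices.

**Theorem V.2.** Fix $\rho,r,\omega_M$ and $\epsilon,\delta>0$. In either variant, a polynomial-time algorithm returns a trajectory of (1) that $\delta$-captures every target and has duration at most

$$(1+\epsilon)T^*+C_0(r+\rho+1/\omega_M),$$

where $T^*$ is the optimal time for exact capture.

*Proof.* Assume $\delta\le1/2$, and let $\ell$ be as above. For each $k\le\ell$, consider the trajectories of duration $k$ that start in the closed tile at the origin. They are uniformly bounded and uniformly Lipschitz. Hence they have a finite subfamily $\mathcal N_k$ such that each of them is followed by some member, with both ends of the beam within $\delta/2$ at all times. By density, the members may be chosen with rational initial states and piecewise constant rational controls. These families do not depend on the instance.

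Translate each member by each lattice point $a$ within distance $k+3$ of a target. By sampling time finely, compute a set $Y$ that contains every target it $(\delta/2)$-captures, and only targets it $\delta$-captures. Form the jobs $(a,b,k+c+6,Y)$ for the lattice points $b$ within distance $1$ of its final location. This list is $(\ell+c+6)$-regular, since flying along an edge of a tile with the laser abeam sweeps the tile.

As in Step 3 above, there is a covering walk of cost at most $(1+\epsilon)T^*+O(c)$, where $v_1=v_0$ for tours. Apply Theorem III.1 and join the chosen trajectories by Lemma 1, which also sets the laser angle. A job can be flown backwards, because reversing time and replacing $\theta$ by $\theta+\pi$ preserves (1) and the set of beams. The total time is at most $(1+\epsilon)^2T^*+O(c)$. Replace $\epsilon$ by $\epsilon/3$. ∎

## VI. Optimality of the Factor Two

We now show that, for exact capture, the loss in Theorem V.1 cannot be avoided.

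**Theorem VI.1.** For all positive rationals $r$ and $\omega_M$, there is a $\rho_0$ such that the following holds for every fixed rational $\rho\ge\rho_0$ and all $\epsilon,C>0$. Unless P = NP, no polynomial-time algorithm always returns a tour that captures every target in time at most $(2-\epsilon)T^*+C$. For the free variant, the same holds with $3/2$ in place of $2$.

We place targets along a corridor. Two passes can capture them if a number partition problem has a solution. Otherwise, each stretch of the corridor needs a third pass, and closing the tour forces a fourth.

### A. The construction

Define

$$\eta=\frac{10^{-4}}{(1+\omega_M)^2},\qquad M_0=\left\lceil20+\frac{2\pi}{\omega_M}\right\rceil,\qquad \vartheta=\frac{\eta}{8M_0}.$$

Throughout, $\rho\ge10^4$ is sufficiently large in terms of these constants only.

PARTITION asks whether a list of positive integers can be split into two parts of equal sum. It is NP-complete [17]. Double the given integers, append equally many zeros, and add to every entry an integer $V\ge2$ larger than their total. This preserves the answer: parts of equal sum must now have equal cardinality, and the zeros can balance any original solution. We obtain integers $w_0,\dots,w_{N-1}\in[V,2V)$ with even sum $\Sigma$. Put $\bar w=\Sigma/(2N)$.

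An $RL$ path with horizontal ends and horizontal extent $v$ descends by

$$\Phi(v)=2\rho-\sqrt{4\rho^2-v^2}.$$

Let $\alpha=2\arctan\frac1{8\rho N}$, $\lambda=2\rho\sin\alpha$ and $H=\Phi(\lambda)$. The numbers $\lambda$, $H$ and $\Phi'(\lambda)=\tan\alpha$ are rational. Moreover,

$$\tfrac12\le2N\lambda\le1,\qquad \frac{\lambda^2}{4\rho}\le H\le\frac{\lambda^2}{2\rho}.$$

Let $\nu>0$ be small. All constants in $O(\nu)$ and $O(\nu^2)$ below are bounded by polynomials in $N\Sigma$. We can therefore take $1/\nu$ to be a sufficiently large fixed power of $N\Sigma$. Set

$$\mu=\nu\tan\alpha,\qquad \bar H=H+\mu\Big(\bar w-\frac1{4N}\Big),\qquad x_j=2j\lambda.$$

Also set $d_0=d_N=\nu/(8\rho)$, and $d_j=3\Sigma\nu$ for $0<j<N$. Let $M$ be the least multiple of $2N\lambda$ that is at least $M_0$.

A *block* consists of the following *upper* targets and their reflections in the $x$-axis.

- **Guard:** $(M/2,\,2-\eta)$.
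- **Row:** $(k\eta,\,3\eta)$ for the integers $k$ with $|k\eta|\le5$.
- **Crests:** $(x_j,\,1+\bar H)$ for the integers $j$ with $|x_j|\le3$.
- **Pins:** $(x_j\pm v,\,\bar H)$ for $0\le j\le N$ and all $v\in\{d_j,2d_j,4d_j,\dots\}$ with $v\le100\lambda/\rho$.
- **Rungs:** $(x_j+\lambda,\,\mu y)$ for $0\le j<N$, where $y=0$ or $y=w_j+k(w_j-1)$ with $0\le k\le\lceil16\rho N\rceil$.

The rungs at $x_j+\lambda$, including the reflected ones, form *ladder $j$*. We label each rung by its integer $y$.

The instance consists of $N$ blocks, translated horizontally by $0,M,\dots,(N-1)M$. The vehicle starts at $(-\rho,0)$ with $\theta=\psi=0$. The instance is rational and can be constructed in polynomial time. In the rest of this section, $O(1)$ depends only on the system parameters.

**Lemma 4.** If the partition exists, then some tour captures every target in time at most $2NM+O(1)$.

*Proof.* Choose $y_j\in\{0,w_j\}$ with sum $\Sigma/2$, and extend this sequence with period $N$. Define

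$$\sigma_0=0,\qquad\sigma_{j+1}=\sigma_j+2\nu(\bar w-y_j).$$

Then $\sigma_j$ has period $N$ and $|\sigma_j|\le\Sigma\nu$. In particular, $2|\sigma_j|\le d_j$ for $0\le j\le N$.

For each $j$, draw the circle of radius $\rho$ centered at $\big(x_j+\sigma_j,\ \bar H-\sqrt{\rho^2-\sigma_j^2}\big)$. On top of each two consecutive circles, place a circle of radius $\rho$ tangent to both. The short arcs between the points of tangency form a Dubins path $y=F(x)$, with $|F|\le2H$ and $|F'|\le1/N$. By construction $F(x_j)=\bar H$, and $F(x_j\pm v)\le\bar H$ for $2|\sigma_j|\le v\le\lambda/3$.

The upper circle between indices $j$ and $j+1$ has its center at abscissa $x_j+\lambda+O(\nu)$. Hence

$$F(x_j+\lambda)=\bar H-\Phi\big(\lambda+\nu(\bar w-y_j)\big)+O(\nu^2)=\mu y_j-\frac{\mu}{4N}+O(\nu^2)<\mu y_j.$$

Fly along $y=1+F(x)$. Keep the laser abeam and downward when $x$ is within $7$ of a block center. Keep it abeam and upward when $x$ is within $2$ of a guard's abscissa. There is time to rotate, since $M/2-9\ge\pi/\omega_M$. As $2H\le\eta$, this captures all upper guards, rows, crests and pins, and all rungs with $y\ge y_j$.

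Return along the reflection of the analogous trajectory for the complementary choices $w_j-y_j$. It captures the reflected guards, rows, crests and pins, and all rungs with $y\le y_j-w_j$. No rung lies strictly between $y_j-w_j$ and $y_j$. Each traversal has length at most $NM(1+N^{-2})+O(1)$, and Lemma 1 supplies the connections. ∎

### B. The lower bound

Consider a trajectory that captures every target, and whose ends are at distance at least $\rho/2$ from the region occupied by the blocks. The *box* of a block is the corresponding translate of $[-M,M]\times[-3,3]$. The targets of a block can be captured only from its box.

Call a block *steep* if the vehicle is ever in its box with $|\sin\theta|>\vartheta$. Suppose that a block is not steep. Since $\rho$ is large, each visit to its box extends along the trajectory to a graph over the full width of the box, with slope at most $2\vartheta$ in absolute value. We call such a graph a *pass*. Its height varies by at most $4M\vartheta\le\eta$.

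**Lemma 5.** If some block is not steep and has at most two passes, then the partition exists.

*Proof.* See Appendix B. ∎

*Proof of Theorem VI.1.* Suppose that the partition does not exist. Write the duration of any tour that captures all targets as

$$T=\int|\cos\theta|\,dt+\int(1-|\cos\theta|)\,dt.$$

Each block is centered in a vertical slab of width $M$, and these slabs have disjoint interiors. If the block is not steep, Lemma 5 gives at least three crossings of its slab. A closed curve crosses a slab equally often in the two directions, so there are at least four. The block therefore contributes at least $4M$ to the first integral.

To handle steep blocks, divide time into intervals of length $\rho\vartheta/2$. The last, incomplete interval meets no box. Consider an interval containing a moment with $|\sin\theta|>\vartheta$. Throughout it, $\sin\theta$ has constant sign and magnitude at least $\vartheta/2$. It thus contributes at least $\rho\vartheta^3/16$ to the second integral.

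During this interval, the vehicle lies in $|y|\le3$ for a single period of length at most $12/\vartheta$. It therefore meets at most $12/(M\vartheta)+3$ boxes. For large $\rho$,

$$\frac{\rho\vartheta^3}{16}\ge4M\Big(\frac{12}{M\vartheta}+3\Big).$$

Hence the second integral is at least $4M$ times the number of steep blocks. Altogether, $T\ge4NM$.

In the free variant, first prolong the trajectory by time $O(1)$ so that it ends in $|y|\ge\rho$. The same argument, with three crossings, gives $T\ge3NM-O(1)$.

If the partition exists, Lemma 4 gives $T^*\le2NM+O(1)$ in both variants. An algorithm as in the statement would therefore decide PARTITION for all sufficiently large $N$. The remaining cases can be decided by enumeration. ∎

Theorems V.1 and VI.1 give our main result.

**Corollary 1.** If P ≠ NP and $\rho\ge\rho_0(r,\omega_M)$, then the approximation threshold for Dub-L tours is exactly $2$.

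## VII. Conclusion and Future Works

We studied the minimum-time capture of many static targets by a Dub-L system with fixed parameters. Table I collects the results. For tours with a large turning radius, the best worst-case factor is approached by an algorithm that leaves the laser abeam.

**Table I.** Factors relative to the exact optimum, up to an additive constant.

| Capture | Variant | Polynomial time, all parameters | NP-hard for $\rho\ge\rho_0$ |
|---|---|---|---|
| Exact | Tour | $2+\epsilon$ | $2-\epsilon$ |
| Exact | Free | $2+\epsilon$ | $3/2-\epsilon$ |
| Within fixed $\delta>0$ | Both | $1+\epsilon$ | |

The exponents of our running times and the constant $\rho_0$ are large, and we have not optimized them. The lower bound uses coordinates with polynomially many bits. It remains open to determine the threshold for a free final location and for small turning radii. Teams of vehicles and moving targets are further directions.

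## Appendix

### A. Proof of Theorem III.1

Let $\mathrm{OPT}\ge1$ be the minimum cost, and assume $\epsilon\le1/4$. It suffices to achieve a factor $1+O(\epsilon)$. Discard all jobs that cover no target.

**Step 1 (Bounding the size):** Let $\Delta$ be the diameter of $X\cup\{v_0,v_1\}$. Suppose that $\Delta>Wn/\epsilon$, so that $\mathrm{OPT}\ge\Delta/2$. Take a new unit of length of order $\epsilon\Delta/n$ and at least $W$, and round $v_0,v_1$ to the new lattice. Replace the list by one job per occupied tile, with cost $1$ and both ends at the tile's center.

A walk for either instance converts into a walk for the other at an extra cost of $O(1)$ new units per target. This is $O(\epsilon)\mathrm{OPT}$ in total. We may therefore assume $\Delta=O(Wn/\epsilon)$.

For each job $(a,b,w,Y)$ and each lattice point $v$ with $|v-a|\le W+1$, add the *loop* $(v,v,6W,Y)$ to the list. A loop can be replaced by its original job and two links at no greater cost.

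**Step 2 (The dissection):** Let $B\ge W^2/\epsilon$ be a fixed power of two. Translate the instance into $[1,D]^2$, where $D\ge B$ is a power of two that is linear in $n$. Choose $\xi,\zeta$ independently and uniformly from $\{0,\dots,D-1\}$. Take the square of side $2D$ with lower left corner $(\frac12-\xi,\frac12-\zeta)$, and quarter it recursively down to *cells* of side $B$.

The *level* of a horizontal or vertical half-integer line is the largest $j\le\log_2D$ such that it belongs to the shifted grid of spacing $2^j$. Its level is at least $j$ with probability $2^{-j}$.

Fix an optimal walk, and draw its jobs as chords. Call a job *cut* if the disk of radius $W$ about its end $a$ meets a cell boundary. This has probability $O(W/B)$. Replace each cut job by a link. For each of the at most four cells containing a target of that job, add an excursion from $a$ to the center of one such target's tile, and perform the corresponding loop there.

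This costs $O(W)$ per cut job. There are at most $\mathrm{OPT}$ jobs, so the expected increase is $O(W^2/B)\mathrm{OPT}$. Now every job has both ends in one cell, and the jobs of each cell cover its targets.

**Step 3 (Gates):** Let $Z$ be the set of tile edges within distance $W+2$ of the original drawn walk. It does not depend on the shift, and $|Z|=O(W^2)\mathrm{OPT}$. It contains every tile edge met by the modified walk.

On an interior dissection line of level $l$, initially call each edge of $Z$ a *gate*. Then, for $j=1,\dots,l$, consider the intervals cut on this line by the grid of spacing $2^j$. If such an interval contains more than $B$ gates, replace them by a single gate equal to the interval. At the end, each side of a dissection square overlaps at most $B$ gates in positive length.

Suppose that a line contains $z$ edges of $Z$. Let $n_j$ be the number of replacements at stage $j$ if the process is run through all stages. These numbers depend only on the shift along the line, so they are independent of its level. Each replacement reduces the number of gates by at least $B$, so $\sum_jn_j\le z/B$. Conditional on the shift along the line, its expected total gate length is at most

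$$\frac zB+\sum_jn_j\,2^j\,2^{-j}\le\frac{2z}B.$$

Thus, for some shift, both the increase in Step 2 and the total gate length are $O(\epsilon)\mathrm{OPT}$.

**Step 4 (Plans):** A *plan* specifies a system of gates and a multigraph for each cell. The gates are nonoverlapping grid intervals of lengths $1,2,4,\dots$. Each lies in an interior side of a dissection square, and at most $B$ overlap any side.

The vertices of a cell's multigraph are its lattice points and the gates overlapping its sides. Its edges are jobs, which must cover the cell's targets, and links, whose costs are the distances between their end vertices. The union of these multigraphs must have an Euler trail from $v_0$ to $v_1$. The cost of the plan is the cost of its edges plus twice the total gate length.

Cut the modified walk at the cell boundaries, treating passage through a corner as two crossings joined by a link of length zero. For the shift found in Step 3, this gives a plan of cost $(1+O(\epsilon))\mathrm{OPT}$.

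Conversely, any plan gives a covering walk of no greater cost. Draw each link as a shortest segment between its end vertices. A used gate then carries an even number of link ends $z_1,\dots,z_{2m}$, listed in order. Join consecutive ends along the gate, and duplicate $z_2z_3,z_4z_5,\dots$. This preserves connectivity, makes all degrees on the gate even, and costs at most twice its length. An Euler trail is the required walk.

**Step 5 (The dynamic program):** A cheapest plan uses $O(B^3)$ jobs in each cell. Indeed, replacing all jobs of a cell by links saves at least $1$ per job. Coverage can then be restored by one loop per occupied tile, attached by a doubled link, at total cost $O(B^3)$. Also, no link is needed more than twice. Each cell therefore has polynomially many relevant configurations.

For each dissection square, tabulate the cheapest partial plan for every choice of the following data:

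- the at most $4B$ gates that overlap its sides;
- which of these gates are used inside the square, and the parities of their degrees there;
- the partition of the used gates into connected components.

Every component must reach a boundary gate, unless the square contains the entire walk. One extra bit records this exception. The required degree parities are enforced at all interior vertices, and $v_0,v_1$ must be used. Each cell pays for the portions of gates on its boundary, so every gate is paid for twice.

There are $D^{O(B)}$ entries per square and $O(D^2)$ squares. The table of a cell is filled by enumeration. The table of a larger square is filled by trying all quadruples of entries of its children that agree on shared gates, adding parities and merging components. Distances need only inverse-polynomial accuracy. Trying all $D^2$ shifts completes the algorithm. ∎

### B. Proof of Lemma 5

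Translate the block to the origin.

**Step 1 (The laser direction):** Because of the guards, one pass lies in $y\ge1-2\eta$ and the other in $y\le-1+2\eta$. Write the upper pass as $y=1+F(x)$. Then $|F''|\le1.01/\rho$ almost everywhere. Every statement about this pass has a reflected version for the lower pass.

The lower pass cannot reach above $y=2\eta$, so the upper pass captures the upper row and the upper crests. When it captures a row target, the target is at least $1-5\eta$ below the vehicle. Their abscissas then differ by at most $\sqrt{10\eta}$, and the laser is within angle $4\sqrt\eta$ of straight down.

Every moment of the upper pass with $|x|\le4$ is within time $4\sqrt\eta$ of such a capture. At all these moments, the laser is within angle $4\sqrt\eta\,(1+\omega_M+1/\rho)<0.1$ of straight down. The beam therefore lies on or below the pass. Since the crests are captured,

$$F(x_j)\ge\bar H\qquad\text{whenever }|x_j|\le3. \tag{4}$$

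**Step 2 (A contact inequality):** Suppose that the upper pass captures a pin or rung $(a,b)$, upper or reflected. Then $|a|\le1.1$ and $b\le\bar H$. A nearest point $(x,1+F(x))$ of the pass is within distance $1$, and the target lies on its normal. Hence

$$F(x)\le b,\qquad |x-a|\le|F'(x)|. \tag{5}$$

The bound on $F''$ gives $|F'|\le1.01|F'(a)|$ between $a$ and $x$. Thus $F(a)\le b+1.1F'(a)^2$.

Let $x_j$ be the abscissa of a crest, put $\Delta=x_j-a$, and let $m$ be either $F'(a)$ or $F'(x_j)$. Then

$$F(x_j)-F(a)\le m\Delta+0.51\Delta^2/\rho,\qquad F'(a)^2\le1.5m^2+3.1\Delta^2/\rho^2.$$

Together with (4), these give

$$0\le\bar H-b\le m\Delta+2m^2+\Delta^2/\rho. \tag{6}$$

We claim that

$$|F'(a)|\le10\lambda/\rho. \tag{7}$$

Otherwise, take $m=F'(a)$ and choose a crest with $m\Delta<0$ and $4|m|\le|\Delta|\le4|m|+2\lambda$. The right side of (6) is then at most $|m\Delta|(-1+\frac12+\frac4\rho+\frac15)<0$, a contradiction.

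**Step 3 (The slopes at the crests):** Suppose that the upper pass captures a reflected pin $(x_j\pm v,-\bar H)$. Then (6) and (7) give

$$2\bar H\le(1200+10^4/\rho)\lambda^2/\rho^2.$$

This contradicts $\bar H\ge\lambda^2/(4\rho)$. By reflection, the lower pass captures no upper pin. Hence the upper pass captures all upper pins.

Applying (7) to an innermost pin gives $|F'(x_j)|\le11\lambda/\rho$. Suppose that $m=F'(x_j)$ satisfies $|m|>d_j$. Then there is an upper pin with $m\Delta<0$ and $4|m|\le|\Delta|\le8|m|$. The right side of (6) is at most $|m\Delta|(-\frac12+\frac8\rho)<0$, again a contradiction. Therefore

$$|F'(x_j)|\le d_j,\qquad 0\le j\le N. \tag{8}$$

**Step 4 (The depths between crests):** Let $s$ be the sine of the inclination of the pass, as in (2). Put $s_j=s(x_j)$ and $\xi_j=x_j+\rho s_j$. Let $b_j$ be the minimum of $F$ on $[x_j,x_{j+1}]$. We claim that

$$b_j\ge\bar H-\Phi\Big(\frac{\xi_{j+1}-\xi_j}2\Big). \tag{9}$$

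If the minimum is attained at an endpoint, this follows from (4). Otherwise, it is attained at a point $x_*$ with $s(x_*)=0$. By (2), $\xi_j\le x_*\le\xi_{j+1}$, and

$$-s(x)\le\min(x-\xi_j,\ x_*-x)/\rho\qquad\text{on }[x_j,x_*].$$

The right side is positive only between $\xi_j$ and $x_*$. Consequently,

$$F(x_j)-b_j\le\int_{\xi_j}^{x_*}\phi\Big(\frac{\min(x-\xi_j,\ x_*-x)}\rho\Big)dx=\Phi(x_*-\xi_j).$$

Similarly, $F(x_{j+1})-b_j\le\Phi(\xi_{j+1}-x_*)$. One of these two arguments of $\Phi$ is at most $(\xi_{j+1}-\xi_j)/2$. With (4), this proves (9).

The argument of $\Phi$ in (9) equals $\lambda+\rho(s_{j+1}-s_j)/2$. Expand about $\lambda$. By (8), the remainder is $O(\nu^2)$, and hence at most $\mu/(4N)$. We obtain

$$\frac{b_j}\mu\ge\beta_j:=\bar w-\frac1{2N}-\frac{\rho(s_{j+1}-s_j)}{2\nu}.$$

By (8) and telescoping,

$$\beta_j\ge-3\rho\Sigma,\qquad \sum_{j=0}^{N-1}\beta_j\ge\frac\Sigma2-\frac12-\frac18>\frac\Sigma2-1. \tag{10}$$

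**Step 5 (The partition):** Suppose that the upper pass captures rung $y$ of ladder $j$. By (5) and (7), the corresponding nearest point has abscissa in $[x_j,x_{j+1}]$. Hence $y\ge\beta_j$.

The extreme rungs have $|y|\ge8\rho NV>4\rho\Sigma$. Thus the upper pass misses the bottom rung. By reflection, the lower pass misses the top rung, so the upper pass captures it.

Let $y_j^+$ be the lowest rung of ladder $j$ captured by the upper pass, and let $y_j^-$ be the rung immediately below it. The lower pass captures $y_j^-$. The labels and $\Sigma/2$ are integers, so (10) and its reflection give

$$\sum_jy_j^+\ge\frac\Sigma2,\qquad\sum_j(-y_j^-)\ge\frac\Sigma2.$$

On the other hand, consecutive rungs satisfy $y_j^+-y_j^-\le w_j$, with equality only if $y_j^+\in\{0,w_j\}$. Since $\sum_jw_j=\Sigma$, all these inequalities are equalities. The indices with $y_j^+=w_j$ therefore form a part of sum $\Sigma/2$. ∎

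## References

[1] S. Bajaj, B. Jha, S. D. Bopardikar, A. Von Moll, and D. W. Casbeer, "Shortest trajectory of a Dubins vehicle with a controllable laser," arXiv:2403.12346, 2024.

[2] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[3] J. Le Ny, E. Feron, and E. Frazzoli, "On the Dubins traveling salesman problem," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] S. Rathinam, R. Sengupta, and S. Darbha, "A resource allocation algorithm for multivehicle systems with nonholonomic constraints," *IEEE Trans. Autom. Sci. Eng.*, vol. 4, 2007.

[5] K. Savla, E. Frazzoli, and F. Bullo, "Traveling salesperson problems for the Dubins vehicle," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] K. J. Obermeyer, P. Oberlin, and S. Darbha, "Sampling-based path planning for a visual reconnaissance unmanned air vehicle," *J. Guid. Control Dyn.*, vol. 35, 2012.

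[7] J. T. Isaacs and J. P. Hespanha, "Dubins traveling salesman problem with neighborhoods: A graph-based approach," *Algorithms*, vol. 6, 2013.

[8] D.-H. Cho, D.-S. Jang, and H.-L. Choi, "Sampling-based tour generation of arbitrarily oriented Dubins sensor platforms," arXiv:1808.02985, 2018.

[9] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[10] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, k-MST, and related problems," *SIAM J. Comput.*, vol. 28, 1999.

[11] A. Dumitrescu and J. S. B. Mitchell, "Approximation algorithms for TSP with neighborhoods in the plane," *J. Algorithms*, vol. 48, 2003.

[12] E. M. Arkin, S. P. Fekete, and J. S. B. Mitchell, "Approximation algorithms for lawn mowing and milling," *Comput. Geom.*, vol. 17, 2000.

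[13] J. Ayala and H. Rubinstein, "Non-uniqueness of the homotopy class of bounded curvature paths," arXiv:1403.4911, 2014.

[14] J. Reif and H. Wang, "The complexity of the two dimensional curvature-constrained shortest-path problem," in *Proc. Workshop on the Algorithmic Foundations of Robotics*, 1998.

[15] D. Kirkpatrick, I. Kostitsyna, and V. Polishchuk, "Hardness results for two-dimensional curvature-constrained motion planning," in *Proc. Canadian Conference on Computational Geometry*, 2011.

[16] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," in *Automata Theory and Formal Languages*, LNCS 33, Springer, 1975.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
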